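\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{quest}{Question}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cl}{\operatorname{cl}}

\title{Undamped vertices, parameterized approximation\\ and strong structural controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Trefois and Delvenne characterized the strong controllability of a networked system by two zero forcing conditions. They showed that finding a minimum-size input set is NP-hard, but easy for self-damped trees. We determine how well this problem can be solved in time $f(k)n^{O(1)}$, where $k$ is the minimum number of inputs and $n$ the number of vertices. Let $\ell$ be the number of vertices without a loop. We prove that the problem is W[1]-hard already for $\ell=1$, and that for every fixed $\ell\geq1$ it is W[1]-hard to achieve an additive error smaller than $\ell$. Under the Exponential Time Hypothesis, no constant ratio below $2$ can be achieved in such time, even for undamped or for triangular systems. Both bounds are sharp: a controlling input set of size at most $k+\min\{k,\ell\}$ can always be found in time $2^{O(k\log k)}n^{O(1)}$.

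\section{Introduction}

In many networked systems the interconnection graph is known while the weights of its edges are not. Strong structural controllability \cite{mayeda}, or strong controllability for short, requires the system to be controllable for every choice of nonzero weights. The basic design problem is to reach this property by attaching inputs to as few vertices as possible. For weak structural controllability, the corresponding problem is solvable in polynomial time \cite{olshevsky}. For strong controllability it is governed by zero forcing, a coloring process which comes from the study of the minimum rank of a graph \cite{aim,barioli}.

A \textbf{loop directed graph} is a directed graph in which loops are allowed. We say that $j$ \textbf{sees} $i$ if $(j,i)$ is an edge. Let every vertex be black or white. The \textbf{color change rule} states that a vertex $j$, of either color, which sees exactly one white vertex $i$ may turn it black. We then say that $j$ \textbf{forces} $i$, and the force is a \textbf{self-force} if $j=i$. A set $S$ is a \textbf{zero forcing set} if, when exactly $S$ is black, some sequence of forces colors the whole graph. Such a sequence is a \textbf{chronological list}. The least size of a zero forcing set of $G$ is denoted by $Z(G)$.

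Building on \cite{chapman}, Trefois and Delvenne \cite{td} proved that a system is strongly controllable from $S$ exactly when $S$ meets two zero forcing conditions. They also proved that computing $Z(G)$ is NP-hard. For a \textbf{self-damped} system, in which every vertex has a loop, they reduced the two conditions to one. It follows that the least size $\mu(G)$ of an input set giving strong controllability is NP-hard to compute, but computable in polynomial time for self-damped trees.

NP-hardness says little about a large network with few inputs. Exhaustive search decides whether $\mu(G)\leq k$ in time $n^{k+O(1)}$. One would like an \textbf{FPT algorithm} instead, that is, one running in time $f(k)n^{O(1)}$ for a computable function $f$. A W[1]-hard problem has no such algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$. We also use the \textbf{Exponential Time Hypothesis} (ETH), which asserts that, for some $c>1$, 3-SAT with $n$ variables cannot be solved in time $O(c^n)$.

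Let $\ell(G)$ be the number of vertices of $G$ without a loop. We call $G$ \textbf{undamped} if it has no loop, and \textbf{triangular} if its only directed cycles are loops. Our results are as follows.
\begin{enumerate}[-]
\item For every fixed $\ell\geq1$, it is W[1]-hard to distinguish $\mu(G)\leq k$ from $\mu(G)\geq k+\ell$ on graphs with $\ell(G)=\ell$ (Theorem \ref{additive}).
\item Under ETH, for every $\varepsilon>0$, no FPT algorithm distinguishes $\mu(G)\leq k$ from $\mu(G)>(2-\varepsilon)k$. This holds for undamped graphs, and also for triangular graphs with $\ell(G)\leq k$ (Theorem \ref{ratio}).
\item For every loop directed graph, strong controllability can be achieved with at most $\mu+\min\{\mu,\ell(G)\}$ inputs in time $2^{O(\mu\log\mu)}n^{O(1)}$, where $\mu=\mu(G)$ (Theorem \ref{upper}).
\end{enumerate}
The first two results strengthen the NP-hardness of input selection, and the third shows that neither gap can be enlarged. In particular, the exact problem has an FPT algorithm for self-damped systems and becomes W[1]-hard when a single loop is missing.

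Section 2 states the problem and the known results that we need. Sections 3 and 4 prove the two lower bounds. Section 5 supplies a subroutine for one zero forcing condition, from which Section 6 derives the matching upper bound. Section 7 compares our results with earlier work, and Section 8 concludes.

\section{Minimum input sets: problem formulation}

In this section, we recall the criterion of \cite{td} and the constraint satisfaction problem from which our reductions start.

Let $G=(V,E)$ be a loop directed graph with $V=\{1,\dots,n\}$, and let $S\subseteq V$. Consider the systems
$$\dot x(t)=Ax(t)+Bu(t),$$
where $A$ is real, $a_{ij}\neq0$ if and only if $(j,i)\in E$, and the columns of $B$ are nonzero multiples of the unit vectors $e_i$, $i\in S$. We call $S$ \textbf{controlling} if all these systems are controllable. Thus $\mu(G)$ is the least size of a controlling set. Let $G_\times$ be the graph $G$ with all missing loops added.

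\begin{thm}[{\cite[Theorem 5.5]{td}}]\label{criterion}
A set $S$ is controlling if and only if both of the following hold:
\begin{enumerate}
\item[(C1)] $S$ is a zero forcing set of $G$;
\item[(C2)] $S$ has a chronological list in $G_\times$ in which no vertex having a loop in $G$ forces itself.
\end{enumerate}
\end{thm}

Both conditions pass to supersets of $S$, and $\mu$ is additive over disjoint unions of graphs. We study two questions.

\begin{quest}
Is there an FPT algorithm deciding whether $\mu(G)\leq k$?
\end{quest}
\begin{quest}
How small a controlling set can an FPT algorithm guarantee?
\end{quest}

Three elementary facts are used throughout. A vertex forces at most once. A vertex which sees two white vertices cannot force. Finally, consider a directed path whose first vertex is black, or a directed cycle with a black vertex. If each of its vertices sees only black vertices apart from itself and its successor, then it can be colored completely without a self-force, in $G$ as well as in $G_\times$. We call this \textbf{sweeping} the path or cycle.

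\medskip

A \textbf{2-CSP instance} $\Phi$ has variables $1,\dots,q$, a finite alphabet $\Sigma$ and constraints $1,\dots,m$. A constraint $c$ concerns two distinct variables $i,j$ and lists a set $R_c\subseteq\Sigma^2$. An assignment $(a_1,\dots,a_q)$ satisfies $c$ if $(a_i,a_j)\in R_c$. Several constraints may concern the same variables. The largest fraction of constraints satisfied by an assignment is $\val(\Phi)$. We may assume that $|\Sigma|\geq2$, that no $R_c$ is empty, and that every variable occurs in a constraint.

\begin{thm}\label{csp}
Let $N$ denote the size of a 2-CSP instance, and let $f$ be any computable function.
\begin{enumerate}[(i)]
\item Satisfiability is W[1]-hard with parameter $m$.
\item Under ETH, satisfiability cannot be decided in time $f(m)N^{o(m/\log m)}$ \cite{marx10}.
\item Under ETH, for every fixed $\delta\in(0,1)$, the cases $\val(\Phi)=1$ and $\val(\Phi)\leq\delta$ cannot be distinguished in time $f(m)N^{O(1)}$ \cite{glrsw}.
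\end{enumerate}
\end{thm}

Part (i) holds because the clique problem is a special case. Part (iii) is Theorem 1.2 of \cite{glrsw}, amplified by parallel repetition \cite{raz}. The parameter in \cite{glrsw} is $q$, and one passes to $m$ as follows. Take $\delta$ rational and start from the gap $1$ versus $\delta/2$. If a pair of variables carries a fraction $\theta$ of the constraints, replace them by $\lceil2q^2\theta/\delta\rceil$ copies of their conjunction. This preserves satisfiability and leaves between $2q^2/\delta$ and $2q^2/\delta+q^2$ constraints. If the value was at most $\delta/2$, an assignment now satisfies at most $2q^2$ constraints, so the new value is at most $\delta$.

\section{W[1]-hardness}

In this section, we show that one vertex without a loop makes the problem hard. In our construction, condition (C2) uses up the whole budget but leaves a choice of positions for the inputs. Condition (C1) then tests whether these positions encode a satisfying assignment.

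Given $\Phi$, let $G_\Phi$ consist of the following parts.
\begin{enumerate}[-]
\item A vertex $z$ with no outgoing edge.
\item A directed path $s,o_1,h_1,o_2,h_2,\dots,o_m,h_m,o_{m+1}$, all of whose vertices see $z$.
\item A vertex $w$ which sees $z,h_1,\dots,h_m$.
\item For each variable $i$, a directed cycle $Y_i$ made of two consecutive vertices $y_{i,a},y'_{i,a}$ for each $a\in\Sigma$. They form the \textbf{key pair} of $(i,a)$. Each $y'_{i,a}$ sees $z$.
\item For each constraint $c$ on variables $i,j$, a vertex $g_c$ and a directed cycle $D_c$ made of two consecutive vertices $v_{c,a,b},v'_{c,a,b}$ for each $(a,b)\in R_c$. Both see $g_c$, $h_c$ and the four vertices of the key pairs of $(i,a)$ and $(j,b)$.
\end{enumerate}
Put a loop on every vertex except $z$, and set $k=2+q+2m$.

\begin{lem}\label{one}
We have $\mu(G_\Phi)\leq k$ if and only if $\Phi$ is satisfiable.
\end{lem}
\begin{proof}
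Let $(a_i)$ be a satisfying assignment. For a constraint $c$ on $i,j$, write $v_c=v_{c,a_i,a_j}$ and $v'_c=v'_{c,a_i,a_j}$. Let $S$ consist of $s$, $w$, all $y_{i,a_i}$ and all $v_c,v'_c$. Then $|S|=k$.

For (C1), each $g_c$ forces itself and each $y_{i,a_i}$ forces $y'_{i,a_i}$. Next each $v_c$ forces $h_c$, and $w$ forces $z$. We then sweep the path, the cycles $Y_i$ and the cycles $D_c$, in this order. For (C2), the vertex $z$ forces itself, which is permitted. We sweep the path and the cycles $Y_i$. Then each $v_c$ forces $g_c$, and we sweep the cycles $D_c$. Hence $S$ is controlling.

Conversely, let $S$ be controlling with $|S|\leq k$. Condition (C2) has three consequences. First, $s,w\in S$, since each is seen only by itself. Second, $S$ meets each $Y_i$, since a vertex which sees one vertex of $Y_i$ sees at least two. Third, $S$ contains at least two vertices of each $D_c\cup\{g_c\}$. Indeed, only vertices of $D_c$ may force into this set, and each of them sees three of its elements. These requirements add up to $k$, so they are all tight and $S$ contains nothing else. In particular, for each $i$ there is exactly one $a_i$ such that $S$ meets the key pair of $(i,a_i)$.

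Now take a chronological list for (C1), and stop just before $z$ is forced. No vertex which sees $z$ has forced so far. Therefore all the vertices $o_t$ are white. A key pair disjoint from $S$ is also entirely white, since a vertex which sees exactly one of its members sees $z$.

Every vertex of the path sees some $o_t$. Every $y'_{i,a}$ sees members of two different key pairs of $i$, one of which is white. None of these vertices can force $z$, so $z$ is forced by $w$. Thus every $h_c$ has already been forced, by a vertex which does not see $z$. This vertex is $v_{c,a,b}$ or $v'_{c,a,b}$ for some $(a,b)\in R_c$. The two key pairs which it sees were black, so $(a,b)=(a_i,a_j)$. Hence $(a_i)$ satisfies every constraint.
\end{proof}

\begin{thm}\label{additive}
Fix $\ell\geq1$. On loop directed graphs with $\ell(G)=\ell$, it is W[1]-hard, with parameter $k$, to distinguish $\mu(G)\leq k$ from $\mu(G)\geq k+\ell$. Under ETH, this cannot be done in time $f(k)n^{o(k/\log k)}$ for any computable $f$.
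\end{thm}
\begin{proof}
Let $G$ consist of $\ell$ disjoint copies of $G_\Phi$, and let $k=\ell(2+q+2m)$. By Lemma \ref{one}, $\mu(G)\leq k$ if $\Phi$ is satisfiable, and $\mu(G)\geq k+\ell$ otherwise. The construction takes polynomial time, and $k=O(m)$ because $q\leq2m$. Apply Theorem \ref{csp}(i) and (ii).
\end{proof}

\section{Hardness of approximation}

In this section, we obtain a gap proportional to $k$. We build one family of vertices which is costly only for (C1), and another which is costly only for (C2). A satisfying assignment allows the same inputs to serve both. If $\val(\Phi)$ is small, the two families have to be paid for almost separately.

Fix an integer $r\geq5$. Let $d_i$ be the number of constraints in which variable $i$ occurs. We use the following vertices and edges.
\begin{enumerate}[-]
\item For each constraint $c$ and $1\leq t\leq r$, there are a \textbf{hub} $h_{c,t}$ and a \textbf{target pair} $g_{c,t},g'_{c,t}$, in which $g_{c,t}$ sees $g'_{c,t}$.
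\item Each variable $i$ and letter $a$ have $d_i$ \textbf{key pairs} $y,y'$. A directed path $P_0$ starts at a vertex $s_0$ and runs through all key pairs, visiting $y'$ right after $y$.
\item For each constraint $c$, a directed path $P_c$ starts at a vertex $s_c$ and runs through one \textbf{block} $v_0,\dots,v_r$ of new vertices for each $(a,b)\in R_c$.
\item Let $c$ concern $i,j$. In the block of $(a,b)$, for $1\leq t\leq r$, the vertex $v_{t-1}$ sees $h_{c,t}$, $g_{c,t}$ and both members of every key pair of $(i,a)$ and of $(j,b)$.
\item The \textbf{stops} are $s_0,\dots,s_m$, the second members $y'$ of the key pairs, and the last vertices $v_r$ of the blocks. Every stop sees both members of every target pair.
\end{enumerate}
We complete the construction in two ways. The graph $G^{\rm t}$ is obtained by putting a loop on every vertex except the hubs. The graph $G^{\rm u}$ is obtained by adding the edges $(g'_{c,t},g_{c,t})$ and no loop. Set
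$$k=1+(r+4)m.$$
Then $G^{\rm t}$ is triangular with $\ell(G^{\rm t})=rm\leq k$, and $G^{\rm u}$ is undamped. In the next two lemmas, $G$ is either of these graphs.

\begin{lem}\label{complete}
If $\Phi$ is satisfiable, then $\mu(G)\leq k$.
\end{lem}
\begin{proof}
Let $(a_i)$ be a satisfying assignment. Put into $S$ the vertices $s_0,\dots,s_m$, the first member of every key pair of every $(i,a_i)$, and, for each constraint on $i,j$, the whole block of $(a_i,a_j)$. Then $|S|=(m+1)+2m+(r+1)m=k$. Under both conditions, each chosen $y$ first forces its partner $y'$.

For (C1), the target pairs need no input. In $G^{\rm t}$, first $g'_{c,t}$ and then $g_{c,t}$ forces itself, while in $G^{\rm u}$ they force each other. In each chosen block, $v_{t-1}$ then forces $h_{c,t}$. For (C2), the hubs force themselves. In each chosen block, $v_{t-1}$ then forces $g_{c,t}$, which forces $g'_{c,t}$.

In both cases all hubs and target pairs are now black. We sweep $P_0$ and then the paths $P_c$.
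\end{proof}

Now let $S$ be any controlling set. Let $L_i$ be the set of letters $a$ such that $S$ meets every key pair of $(i,a)$. A constraint $c$ on $i,j$ is \textbf{covered} if $R_c$ meets $L_i\times L_j$. Let $n_c$ be the number of elements of $S$ in $P_c$, the hubs of $c$ and the target pairs of $c$ together.

\begin{lem}\label{sound}
The set $S$ contains $s_0,\dots,s_m$. Every constraint $c$ has $n_c\geq r+2$, and $n_c\geq2r$ if $c$ is not covered.
\end{lem}
\begin{proof}
The first vertex of a path is seen by no other vertex. It lies in $S$ by (C2) in $G^{\rm t}$, and by (C1) in $G^{\rm u}$.

Fix $c$, and let $u$ be the number of its target pairs which are disjoint from $S$. In $G$, the vertices of $P_c$ and the $r$ hubs of $c$ are seen only from $P_c$. At most $|P_c|$ of these $|P_c|+r$ vertices can be forced, so (C1) puts at least $r$ of them in $S$. If $u=0$, this gives $n_c\geq2r\geq r+2$. It remains to prove that if $u\geq1$, then $c$ is covered and $n_c\geq r+2$.

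Fix a chronological list in $G_\times$ as in (C2). Call a force \textbf{early} if some target pair is entirely white just before it. The early forces form an initial segment of the list, and none is performed by a stop. A vertex which sees exactly one member of a key pair is a stop. Hence a key pair disjoint from $S$ remains entirely white during the early forces.

Consider a target pair $g_{c,t},g'_{c,t}$ disjoint from $S$. The first force into this pair is early, and is performed by a vertex which sees exactly one of its members. This excludes the stops and $g_{c,t}$. It also excludes $g'_{c,t}$, which sees both members in $G^{\rm u}_\times$ and may not force itself in $G^{\rm t}_\times$. The force is therefore performed by the vertex $v_{t-1}$ of the block of some $(a,b)\in R_c$. All key pairs of $(i,a)$ and $(j,b)$ are black at that time, so they meet $S$. Thus $c$ is covered. We \textbf{mark} the edge $(v_{t-1},v_t)$ of this block. In all, $u$ edges of $P_c$ are marked.

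Take a block with $e\geq1$ marked edges. Deleting them leaves $e+1$ subpaths, and we claim that each meets $S$. Suppose that one does not. It contains an end of a marked edge, and this end is black before an early force. So the first vertex $x$ of the subpath to become black is colored by an early force. That force is performed by $x$ or by its predecessor on $P_c$, and not by a stop. It is thus performed by a vertex $v_{t-1}$ of the block with $x\in\{v_{t-1},v_t\}$. The edge $(v_{t-1},v_t)$ is not marked, because a vertex forces only once. Its other end therefore lies in the same subpath and was black before $x$, a contradiction.

The blocks of $c$ thus contain at least $u+1$ elements of $S$. Counting also $s_c$ and the other target pairs, we get $n_c\geq(u+1)+1+(r-u)=r+2$.
\end{proof}

\begin{thm}\label{ratio}
The following statements hold for undamped graphs, and also for triangular graphs with $\ell(G)\leq k$.
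\begin{enumerate}[(i)]
\item Deciding whether $\mu(G)\leq k$ is W[1]-hard.
\item Under ETH, for every fixed $\varepsilon\in(0,1)$, no FPT algorithm distinguishes $\mu(G)\leq k$ from $\mu(G)>(2-\varepsilon)k$.
\end{enumerate}
\end{thm}
\begin{proof}
For fixed $r$, the construction takes polynomial time and $k=O(m)$. Lemma \ref{complete} deals with satisfiable instances. Let $S$ be a controlling set, and put $N_c=n_c+|L_i|+|L_j|$ for a constraint $c$ on $i,j$. The path $P_0$ contains at least $1+\sum_i d_i|L_i|$ elements of $S$. Consequently,
\begin{equation}\label{count}
|S|\geq1+\sum_{c=1}^m N_c.
\end{equation}

(i) Take $r=5$. By Lemma \ref{sound}, $N_c\geq r+4$, and equality requires that $c$ be covered with $|L_i|=|L_j|=1$. If $|S|\leq k$, then (\ref{count}) gives equality for all $c$. The lists $L_i$ then form a satisfying assignment. Apply Theorem \ref{csp}(i).

(ii) Take $r\geq12/\varepsilon$ and suppose that $\val(\Phi)\leq r^{-3}$. By Lemma \ref{sound}, a constraint with $N_c<2r$ is covered and has $|L_i|,|L_j|\leq r$. Choose each $a_i$ independently and uniformly in $L_i$, or arbitrarily if $L_i$ is empty. Each such constraint is satisfied with probability at least $r^{-2}$. There are thus at most $r^2\val(\Phi)m\leq m/r$ of them. Since $k\leq(r+5)m$, inequality (\ref{count}) gives
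$$|S|>2r\left(m-\frac mr\right)\geq\frac{2r-2}{r+5}\,k=\left(2-\frac{12}{r+5}\right)k>(2-\varepsilon)k.$$
Apply Theorem \ref{csp}(iii) with $\delta=r^{-3}$.
\end{proof}

Whatever $\Phi$ is, each condition alone can be met here with at most $k$ inputs. One takes $s_0,\dots,s_m$ together with the hubs for (C1), or with the vertices $g_{c,t}$ for (C2). The hardness comes entirely from asking one set to meet both.

\section{Zero forcing sets and important separators}

To match our lower bounds, we need to optimize one condition at a time. This section provides the subroutine. It uses iterative compression \cite{rsv} and important separators \cite{marx06}, in the manner of the algorithm of Chen \textit{et al.} \cite{chen} for directed feedback vertex set. The recursion in Theorem \ref{zf} follows the one used for directed tree-width in \cite{jrst}.

\begin{defi}
Let $\alpha,\omega$ be vertices of a directed graph. A \textbf{separator} is a set $Q$ of other vertices which meets every path from $\alpha$ to $\omega$. Let $R(Q)$ be the set of vertices reachable from $\alpha$ after deleting $Q$. An inclusion-minimal separator $Q$ is \textbf{important} if no separator $Q'$ has $|Q'|\leq|Q|$ and $R(Q)\subsetneq R(Q')$.
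\end{defi}

\begin{thm}[{\cite[Lemma 4.2]{chm}}]\label{important}
There are at most $4^b$ important separators of size at most $b$, and they can be listed in time $4^bn^{O(1)}$.
\end{thm}

Write $\cl(P)$ for the set of vertices which are black when no further force is possible, starting from $P$. It does not depend on the order of the forces, and it is monotone in $P$.

\begin{lem}\label{compress}
Given a loop directed graph $G$ and a zero forcing set $S$ of size $p$, one can find a minimum zero forcing set in time $(20p+4)^pn^{O(1)}$.
\end{lem}
\begin{proof}
Fix a chronological list for $S$. Number the vertices in the order in which they become black, starting with $S$. For $v\notin S$, let $\varphi(v)$ be the vertex which forces $v$. We grow a set $P$ by branching, starting from $P=\emptyset$ and keeping $|P|\leq p$. Suppose that $U=V\setminus\cl(P)$ is not empty.

\emph{Candidates.} Call a vertex \emph{active} if it sees a vertex of $U$. It then sees at least two. The $|\cl(P)|-|P|$ vertices which force in a derivation of $\cl(P)$ are inactive, so at most $|U|+|P|$ vertices are active. The vertices $\varphi(v)$, $v\in U\setminus S$, are distinct and active. Call the other active vertices \emph{spare}; there are at most $2p$ of them. For each spare vertex, choose two vertices of $U$ which it sees. The chosen vertices and those of $U\cap S$ are the \emph{candidates}. There are at most $5p$ candidates.

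\emph{Dependencies.} Define a directed graph $\Delta$ on $U$ by joining each $v\in U\setminus S$ to all other vertices of $U$ seen by $\varphi(v)$. Edges lead to smaller numbers, so $\Delta$ is acyclic. Its sinks are exactly the vertices of $U\cap S$. For $Q\subseteq U$, let $W(Q)$ be the set of $v\in U$ such that every path of $\Delta$ from $v$ to a sink meets $Q$, ends included. Then
\begin{equation}\label{rec}
v\in W(Q)\iff v\in Q,\text{ or }v\notin S\text{ and all successors of }v\text{ lie in }W(Q).
\end{equation}
By induction on the numbering, $W(Q)\subseteq\cl(P\cup Q)$. Also $W(\emptyset)=\emptyset$.

Call $Q\subseteq U$ a \emph{completion} if $\cl(P\cup Q)=V$. Among the completions of minimum size, choose $Q$ with the least sum of numbers. We claim that $W(Q)$ contains a candidate. This is clear if $W(Q)=U$, as $\Delta$ has a sink. Otherwise $\cl(P)\cup W(Q)$ is a zero forcing set different from $V$, so some active vertex $j$ sees exactly one vertex $w$ outside it. If $j$ is spare, one of its two chosen vertices lies in $W(Q)$, as claimed.

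Suppose instead that $j=\varphi(v)$ with $v\in U\setminus S$. If $w=v$, then (\ref{rec}) gives $w\in W(Q)$, which is false. So $v\in W(Q)$, while its successor $w$ is not in $W(Q)$. By (\ref{rec}), $v\in Q$. Put $Q'=(Q\setminus\{v\})\cup\{w\}$. The other successors of $v$ lie in $W(Q)$ and cannot reach $v$, so they lie in $W(Q')$. Hence $v\in W(Q')$, and $Q'$ is a completion of the same size with a smaller sum. This contradiction proves the claim.

\emph{Branching.} Let $u\in W(Q)$ be a candidate. Obtain $\Delta_u$ from $\Delta$ by adding a vertex $\alpha$ with an edge to $u$, and a vertex $\omega$ with an edge from every sink. Then $Q$ contains a minimal separator $Q_1$ of $\Delta_u$. Among the separators $Q_2$ with $|Q_2|\leq|Q_1|$ and $R(Q_2)\supseteq R(Q_1)$, take one with $R(Q_2)$ maximal, and then with $Q_2$ minimal. It is important, and it is not empty because $W(\emptyset)=\emptyset$. By minimality, every vertex of $Q_1$ has a predecessor in $R(Q_1)\subseteq R(Q_2)$. Thus $Q_1\subseteq W(Q_2)$, and $(Q\setminus Q_1)\cup Q_2$ is again a minimum completion.

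We therefore branch to $P\cup Q_2$, for every candidate $u$ and every important separator $Q_2$ of $\Delta_u$ of size at most $p-|P|$. If $P$ is contained in a minimum zero forcing set, so is one of these sets. Hence the smallest zero forcing set met in the search is minimum. By Theorem \ref{important}, the largest number $\tau(b)$ of nodes in a search with remaining budget $b$ satisfies
$$\tau(b)\leq1+5p\sum_{e=1}^b4^e\,\tau(b-e).$$
Induction gives $\tau(b)\leq4^b(5p+1)^b$.
\end{proof}

Lemma \ref{compress} needs a small zero forcing set to start from. We cannot simply add the vertices one by one, because $Z$ may increase on passing to an induced subgraph. The next two lemmas identify subgraphs on which it stays small.

\begin{lem}\label{pieces}
Let $G$ be a loop directed graph.
\begin{enumerate}[(i)]
\item For $T\subseteq V$, we have $Z(G-T)\leq Z(G)+|T|$. Adding $T$ to a zero forcing set of $G-T$ gives one of $G$.
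\item Let $V$ be partitioned into $X$ and $Y$, with no edge from $X$ to $Y$. Then $Z(G[X]),Z(G[Y])\leq Z(G)$, and the union of zero forcing sets of $G[X]$ and $G[Y]$ is one of $G$. In particular, $Z(G[C])\leq Z(G)$ for every strong component $C$.
\item If $Z(G)\leq p$ and minimum zero forcing sets of all strong components are given, then one of $G$ can be found in time $(p+1)^{O(p)}n^{O(1)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a minimum zero forcing set $S$ and a chronological list.

(i) Add to $S\setminus T$ the at most $|T|$ vertices of $G-T$ forced from $T$. The remaining forces into $G-T$ stay valid in $G-T$. Conversely, forces of $G-T$ are valid in $G$ when $T$ is black.

(ii) Vertices of $Y$ are forced only from $Y$, so $S\cap Y$ is a zero forcing set of $G[Y]$. Exactly $|S|$ vertices never force. Thus at least $|X|-|S|$ forces are performed from $X$, and they all go into $X$. They remain valid in $G[X]$ if the other vertices of $X$, at most $|S|$ in number, start black. For the union, color $X$ first and then $Y$. For a strong component, apply the inequalities twice.

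(iii) Order the components so that edges between them go from later to earlier ones, and add them in this order. By (ii), each intermediate graph has zero forcing number at most $p$, and taking a union gives it a zero forcing set of size at most $2p$. Apply Lemma \ref{compress} after each step.
\end{proof}

\begin{lem}\label{balanced}
Let $D$ have a loop on every vertex and $Z(D)\leq p$. Given a set $T$ of at most $2p+2$ vertices, one can find in time $4^pn^{O(1)}$ a set $Q$ with $|Q|\leq p$ such that every strong component of $D-Q$ contains at most $p+1$ vertices of $T$.
\end{lem}
\begin{proof}
We may assume that $|T|>p+1$. Order the vertices as they become black from a minimum zero forcing set, and let $X$ be an initial segment with $|X\cap T|=p+1$. At least $|X|-p$ vertices of $X$ are forced. The vertices forcing them see only vertices of $X$, and so lie in $X$ because of their loops. Hence at most $p$ vertices of $X$ see a vertex outside $X$. They meet every path from $T\cap X$ to $T\setminus X$.

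Now try all partitions of $T$ into $T_1,T_2$ of size at most $p+1$ each. For each, compute by maximum flow a smallest vertex set $Q$ meeting all paths from $T_1$ to $T_2$, ends included. Some partition gives $|Q|\leq p$, and no strong component of $D-Q$ meets both of its parts.
\end{proof}

\begin{thm}\label{zf}
Given a loop directed graph $G$ and $k\geq1$, one can, in time $2^{O(k\log k)}n^{O(1)}$, find a minimum zero forcing set or correctly report that $Z(G)>k$.
\end{thm}
\begin{proof}
We describe the algorithm assuming $Z(G)\leq k$. If a step fails or a set exceeds its stated size, the algorithm reports $Z(G)>k$.

The color change rule depends only on the family of out-neighborhoods, and not on which vertex owns which of them. A chronological list matches at least $n-k$ vertices to distinct vertices which see them. Using a maximum bipartite matching, we can therefore permute the out-neighborhoods so that all vertices outside a set $T_0$, with $|T_0|\leq k$, have loops. Let $D$ be the resulting graph with $T_0$ deleted. By Lemma \ref{pieces}(i), $Z(D)\leq p:=2k$. It is enough to find a minimum zero forcing set of $D$, since we can then add $T_0$ and apply Lemma \ref{compress}.

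We give a recursive procedure. It receives a set $T$ with $|T|\leq2p+1$ and a strong component $C$ of $D-T$, and returns a minimum zero forcing set of $D[C]$. Calling it with $T=\emptyset$ on each strong component of $D$ and applying Lemma \ref{pieces}(iii) then solves $D$.

Pick $v\in C$, put $T^+=T\cup\{v\}$, and obtain $Q$ from Lemma \ref{balanced} applied to $D$ and $T^+$. Let $Y=C\cap(Q\cup\{v\})$ and $H=D[C\setminus Y]$. Lemma \ref{pieces} gives $Z(D[C])\leq3p+1$ and $Z(H)\leq4p+2$.

Let $C'$ be a strong component of $H$. It is also a strong component of $D-(T^+\cup Q)$. Let $K$ be the strong component of $D-Q$ containing it, and put $T'=Q\cup(T^+\cap K)$, so that $|T'|\leq2p+1$. The strong component of $D-T'$ containing $C'$ lies in $K$. It therefore avoids $T^+\cup Q$, and equals $C'$. So we may call the procedure on $T'$ and $C'$.

From the answers, Lemma \ref{pieces}(iii) gives a minimum zero forcing set of $H$. Adding $Y$ gives a zero forcing set of $D[C]$ of size at most $5p+3$, to which we apply Lemma \ref{compress}. Different calls pick different vertices $v$, so there are at most $n$ calls. Apart from its recursive calls, each takes time $2^{O(k\log k)}n^{O(1)}$.
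\end{proof}

\section{Strong controllability and small input sets}

In this section, we show that the gaps in Theorems \ref{additive} and \ref{ratio} are the largest possible. We first express (C2) as an ordinary zero forcing condition.

Obtain $G^\dagger$ from $G_\times$ as follows. For each vertex $v$ with a loop in $G$, add a \textbf{twin} $v'$ and the edges $(v,v')$, $(v',v)$ and $(v',v')$.

\begin{lem}\label{twins}
A set $S\subseteq V$ satisfies (C2) if and only if it is a zero forcing set of $G^\dagger$. Moreover, a zero forcing set of $G^\dagger$ remains one when each twin $v'$ in it is replaced by $v$.
\end{lem}
\begin{proof}
If exactly one of $v,v'$ is black, then $v'$ forces the other. This proves the last assertion. It also allows us to follow a list for (C2) in $G^\dagger$, coloring each twin right after its original. Indeed, in such a list a vertex with a twin is black whenever it forces.

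Conversely, let $X$ be the black set obtained from $S$ by performing forces permitted in (C2) for as long as possible. In $G^\dagger$, color $X$ and its twins. A twin sees zero or two white vertices, and a white vertex with a twin sees at least two. Any other vertex sees the same white vertices as in $G_\times$, and a force by it would be permitted in (C2). So no force is possible. If $S$ is a zero forcing set of $G^\dagger$, it follows that $X=V$.
\end{proof}

\begin{thm}\label{upper}
Given a loop directed graph $G$ and $k\geq1$, one can, in time $2^{O(k\log k)}n^{O(1)}$, either correctly report that $\mu(G)>k$ or find a controlling set of size at most
$$\mu(G)+\min\{\mu(G),\ell(G)\}.$$
For a self-damped system, the set found has minimum size.
\end{thm}
\begin{proof}
Apply Theorem \ref{zf} to $G$ and $G^\dagger$. If either zero forcing number exceeds $k$, so does $\mu(G)$. Otherwise, using Lemma \ref{twins}, we obtain smallest sets $S_1$ and $S_2$ satisfying (C1) and (C2) respectively. Both have size at most $\mu(G)$, and $S_1\cup S_2$ is controlling.

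Let $V_0$ be the set of vertices without a loop. The set $S_2\cup V_0$ satisfies (C2), and a list for it has no self-force at all. This list is also valid in $G$, so $S_2\cup V_0$ is controlling. Return the smaller of the two sets.
\end{proof}

Trying $k=1,2,\dots$ gives the running time announced in the introduction. The guarantee is also optimal between the ratios $1$ and $2$.

\begin{cor}
Fix a rational $\lambda\in(0,1]$, and consider instances with $\ell(G)\leq\lambda k$. An FPT algorithm distinguishes $\mu(G)\leq k$ from $\mu(G)>(1+\lambda)k$. Under ETH, the factor $1+\lambda$ cannot be replaced by $1+\lambda-\varepsilon$ for any $\varepsilon\in(0,\lambda)$.
\end{cor}
\begin{proof}
The first statement follows from Theorem \ref{upper}. For the second, take $G^{\rm t}$ and $k$ from the proof of Theorem \ref{ratio}(ii), with $\varepsilon/2$ in place of $\varepsilon$. Put $k'=\lceil k/\lambda\rceil$ and add $k'-k$ isolated vertices with loops, each of which needs an input. The new graph has $\ell\leq k\leq\lambda k'$. In the satisfiable case, $\mu\leq k'$. In the other case, since $k\geq\lambda k'-1$ and $k'\geq r\geq2/\varepsilon$,
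$$\mu>k'+(1-\varepsilon/2)k\geq(1+\lambda-\varepsilon/2)k'-1\geq(1+\lambda-\varepsilon)k'.$$
Theorem \ref{csp}(iii) applies as before.
\end{proof}

Theorems \ref{additive} and \ref{zf} together show that the two conditions of Theorem \ref{criterion} cannot be merged efficiently into one, as they can for self-damped systems.

\begin{cor}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm maps every $G$ with $\ell(G)=1$ to a loop directed graph $G'$ with $Z(G')=\mu(G)$.
\end{cor}

\section{Related results}

In this section, we compare our theorems with the closest earlier work.

The criterion of \cite{td} has a counterpart for matrices with a free diagonal \cite{monsh}, and both were generalized in \cite{jia}. These criteria test a given input set. For choosing one, there are heuristics \cite{chapman,yash} and the exact algorithm of \cite{td} for self-damped trees. Theorem \ref{upper} applies to every interconnection graph, but it does not replace the tree algorithm when many inputs are needed.

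For simple undirected graphs, zero forcing has an FPT algorithm, because a small zero forcing set implies small treewidth \cite{aazami}. Scheffler \cite{scheffler} surveys this result and extends it to other color change rules. Cameron \textit{et al.} \cite{cameron} approximate the same number within a factor $w+1$, given a path decomposition of width $w$. The treewidth argument is not available here: a transitive tournament with all its loops has $Z(G)=0$. This is why Section 5 uses directed separators.

Parameterized hardness is known for zero forcing with precolored vertices \cite{cazals,goettlicher} and for power domination \cite{blaesius}. In these problems, the number of initially black vertices is not bounded by the parameter. In Theorems \ref{additive} and \ref{ratio}, every initially black vertex is counted and every vertex may receive an input. Our pairs of vertices which block forcing are a local use of the forts of \cite{fast}.

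An FPT $2$-approximation, together with hardness for some constant ratio above $1$, was obtained for directed odd cycle transversal in \cite{lrsz}. That paper formulated the Parameterized Inapproximability Hypothesis, which was derived from ETH in \cite{glrsw}. Theorem \ref{ratio}(ii) uses ETH only through this hypothesis.

\section{Conclusion}

Each of the two zero forcing conditions for strong controllability can be optimized in FPT time, but their conjunction is W[1]-hard to optimize. For a fixed number $\ell$ of vertices without a loop, the best additive error in FPT time is exactly $\ell$, unless $\mathrm{FPT}=\mathrm{W}[1]$. For general systems, the best constant ratio in FPT time is exactly $2$ under ETH. Three questions remain.
\begin{enumerate}[-]
\item Does the optimality of the ratio $2$ follow from $\mathrm{FPT}\neq\mathrm{W}[1]$ alone?
\item Can the running time in Theorem \ref{upper} be reduced to $2^{O(k)}n^{O(1)}$?
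\item What is the best ratio when one input may act on several vertices? Our lower bounds are proved for the model of \cite{td}, in which each input acts on one vertex.
\end{enumerate}

\end{document}
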